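# Nonlinear Equilibrium with indivisible goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Equilibrium (NE) treats goods as perfectly divisible. We ask how well its conditions can be met in whole units. Suppose that an NE exists, that the operator of the corresponding variational inequality (VI) is monotone, and that each of its $N$ components is $L$-Lipschitz in the Euclidean norm. We prove that there is an integer point at which every equilibrium condition is violated by at most $O(L\ln N)$. The operator need not be affine or a gradient, and the bound does not depend on a condition number. For strongly monotone operators, a randomized pricing mechanism finds such a point by $O(\ln N)$ runs of the extra pseudo-gradient method. Global monotonicity is essential. Suppose that the components are still $L$-Lipschitz, but the operator is strongly monotone and $L$-Lipschitz only at the equilibrium, with a fixed condition number $\varkappa\le 1/8$. Then the worst-case violation is of order $LN^{1/6}$, up to a factor $(\ln N)^{1/6}$.

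**Keywords:** Nonlinear Equilibrium, indivisible goods, monotone operator, discrepancy, pricing mechanism, pure Nash equilibrium.

## 1 Introduction

R. Polyak [16], [17] proposed NE as an alternative to Linear Programming for allocating $m$ resources among $n$ goods. The prices $c(x)$ of the goods respond to the output $x$. The availability $b(\lambda)$ of the resources responds to their prices $\lambda$. With a technological matrix $A$, an NE is a solution of a VI on $\mathbb R^N_+$, $N=n+m$, with the operator

$$g(y)=\big(c(x)-A^T\lambda;\ Ax-b(\lambda)\big),\qquad y=(x;\lambda). \tag{1}$$

The message of [17] is that this model escapes the combinatorial difficulties of Linear Programming. Simple pricing mechanisms, such as the extra pseudo-gradient (EPG) method, reach the equilibrium.

Many goods, however, come in whole units. An exact equilibrium then usually does not exist, and one wants an integer plan for which every market is nearly in balance. In the Appendix of [17] each component of $g$ is Lipschitz with a constant $L$ independent of the size of the economy. Rounding the NE can then create an imbalance of order $L\sqrt N$ in a single market. Must the effects of indivisibility accumulate in this way?

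Exact equilibria with indivisible goods are known under combinatorial assumptions such as gross substitutes, unimodularity or preservation of direction [13], [2], [12]. The classical approximate equilibria [20], [6], [5] have errors that grow with the number of goods. For affine operators the question belongs to discrepancy theory [4], [19], [3], and independent random rounding already gives $O(L\sqrt{\ln N})$.

For nonlinear operators, the closest work is that of Azrieli and Shmaya [1] on pure equilibria in Lipschitz games. Their combination of a fixed point with random rounding, adapted to our Lipschitz condition, gives an error of order $L(N\ln N)^{1/4}$. The general bounds for the discrepancy of non-additive functions in [7], [11] also grow as a power of the number of functions. We know of no earlier subpolynomial bound for nonlinear monotone operators.

Our first result is that monotonicity reduces the error to $O(L\ln N)$ (Theorem 1). It holds for every solvable monotone VI with $L$-Lipschitz components on a box with integer or infinite bounds. It also gives integer near-fixed points of nonexpansive maps, and pure approximate equilibria in finite games that satisfy a Euclidean Lipschitz condition.

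Our second result is that under strong monotonicity such a point costs only logarithmic factors more to compute than the NE itself (Theorem 2).

Our third result concerns the operators called *well defined* in [17], for which strong monotonicity is required only at the equilibrium. For divisible goods this weaker assumption suffices for linear convergence [17]. For indivisible goods it raises the worst-case error to $LN^{1/6}$, up to a logarithmic factor, at any fixed condition number $\varkappa\le1/8$ (Theorem 3).

The proof of Theorem 1 reduces the number of fractional coordinates geometrically, as in the partial coloring method [4], [19]. Each reduction solves a randomly perturbed problem, as Rothvoss [18] and Eldan and Singh [8] do for convex bodies. Here the set of acceptable points need not be convex, and coordinates that are already integer must be allowed to move again. We count the moving coordinates through the trace of the Jacobian of the solution map, in the spirit of the degrees-of-freedom formula for the lasso [21].

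Section 2 fixes the assumptions. Section 3 introduces equilibria with adjustment costs, and Section 4 analyzes one round of the mechanism. Sections 5, 6 and 7 contain the three theorems. Two auxiliary estimates are proved in the Appendix.

## 2 Basic Assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\mathbf 1$ for the vector of ones. Let $N\ge2$ and $\Omega=\Omega_1\times\dots\times\Omega_N$, where each $\Omega_j$ is a nondegenerate closed interval with integer or infinite endpoints. Let $g:\Omega\to\mathbb R^N$ be continuous. An *equilibrium* is a point $y^*\in\Omega$ such that

$$(g(y^*),Y-y^*)\le0,\quad\forall Y\in\Omega. \tag{2}$$

For $\Omega=\mathbb R^N_+$ and the operator (1), these points are exactly the NE [17, Theorem 1]. We allow $c$ and $b$ to take values of either sign.

Let $\mathcal N_j(s)$ be the normal cone of $\Omega_j$ at $s$. It is $\{0\}$ in the interior, $(-\infty,0]$ at the left endpoint and $[0,\infty)$ at the right endpoint. The *imbalance* $r_j(y)$ of market $j$ is the number of least absolute value such that

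$$g_j(y)-r_j(y)\in\mathcal N_j(y_j). \tag{3}$$

Thus $y$ is an equilibrium if and only if $r(y)=0$.

On $\mathbb R^N_+$ we have $r_j=g_j$ if $y_j>0$, and $r_j=\max\{g_j,0\}$ if $y_j=0$. For the economy, $\|r(y)\|_\infty\le\delta$ therefore has the following meaning.

1) No good earns more than $\delta$ per unit, and no produced good loses more than $\delta$ per unit.

2) No resource has excess demand above $\delta$, and no resource with a positive price has excess supply above $\delta$.

With the sign convention of [17], $g$ is *monotone* if

$$(g(y)-g(y'),y-y')\le-\gamma\|y-y'\|^2,\quad\forall y,y'\in\Omega, \tag{4}$$

holds with $\gamma=0$, and *strongly monotone* if it holds with some $\gamma>0$. The componentwise Lipschitz condition, with $L>0$, is

$$|g_j(y)-g_j(y')|\le L\|y-y'\|,\quad 1\le j\le N. \tag{5}$$

For a monotone operator, (5) implies

$$|g_j(y)-g_j(y')|^2\le L^2\|y-y'\|^2-L\,(g(y)-g(y'),y-y'),\quad 1\le j\le N. \tag{6}$$

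The existence theorem needs only (6). This extra generality will let us clear the resource markets exactly.

**Example 1.** For $g(y)=L(\tfrac12\mathbf 1-y)$ on $\mathbb R^N_+$, every integer point has $\|r\|_\infty\ge L/2$.

**Example 2.** Let $y=(x;w)\in\mathbb R^{N-1}_+\times\mathbb R_+$ and

$$g(y)=\big(\tfrac12\mathbf 1-x;\ \|x-\tfrac12\mathbf 1\|-w\big).$$

Conditions (4) and (5) hold with $\gamma=1/2$ and $L=\sqrt2$, and $y^*=(\tfrac12\mathbf 1;0)$. At every integer point $r_N\ge\tfrac12\sqrt{N-1}-w$. So rounding $y^*$ to adjacent integers always fails for large $N$: the last coordinate has to move far.

## 3 Equilibrium with Adjustment Costs

In Sections 3 and 4 we assume (4) with $\gamma>0$ and (6) with $L=1$. Put

$$P=16,\qquad R=896.$$

Fix any $y\in\Omega$ and write $r_j=r_j(y)$. Let $k(y)$ be the number of fractional (non-integer) coordinates of $y$.

The *cell* of coordinate $j$ is $I_j=[\lfloor y_j\rfloor,\lceil y_j\rceil]$. It is a single point when $y_j$ is an integer. Let $p_j(s)$ be the projection of $s$ on $I_j$, and let $d_j(s)=|s-p_j(s)|$. Let $H$ be the convex function with $H(0)=0$ and $H'(s)=\max\{-2,\min\{s,2\}\}$.

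For parameters satisfying

$$|u_j-r_j|\le P,\qquad \theta_j\ge|r_j|+R, \tag{7}$$

define the adjustment cost

$$\psi_j(s)=u_jp_j(s)+\theta_jd_j(s)+H(s-y_j),\qquad \psi(Y)=\sum_j\psi_j(Y_j). \tag{8}$$

One can view $u_j$ as a tax per unit inside the cell and $\theta_j$ as a fee per unit for leaving it. Each $\psi_j$ is convex, because $|u_j|\le\theta_j$.

The *adjusted equilibrium* is the point $z\in\Omega$ such that

$$(g(z),Y-z)\le\psi(Y)-\psi(z),\quad\forall Y\in\Omega. \tag{9}$$

Equivalently, there are numbers $\rho_j$ with

$$\rho_j\in\partial\psi_j(z_j),\qquad g_j(z)-\rho_j\in\mathcal N_j(z_j),\quad 1\le j\le N. \tag{10}$$

**Lemma 1.** *The adjusted equilibrium exists, is unique, and satisfies $|r_j(z)|\le\theta_j+2$ for all $j$. Moreover,*

$$\gamma\|z-y\|^2+R\sum_jd_j(z_j)\le P\,k(y). \tag{11}$$

*If $\tilde z$ corresponds to other parameters $(\tilde u,\tilde\theta)$ satisfying (7), then*

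$$\gamma\|z-\tilde z\|^2\le\sum_j\Big[(u_j-\tilde u_j)\big(p_j(\tilde z_j)-p_j(z_j)\big)+(\theta_j-\tilde\theta_j)\big(d_j(\tilde z_j)-d_j(z_j)\big)\Big]. \tag{12}$$

*Proof.* Let $z$ be a solution. From (10) we get $|r_j(z)|\le|\rho_j|\le\theta_j+2$. From (3), (10) and (4),

$$(\rho-r,z-y)\le(g(z)-g(y),z-y)\le-\gamma\|z-y\|^2.$$

We estimate the terms $(\rho_j-r_j)(z_j-y_j)$ from below. Suppose $z_j>y_j$; the case $z_j<y_j$ is symmetric. If $z_j\notin I_j$, then $\rho_j\ge\theta_j\ge r_j+R$, and the term is at least $Rd_j(z_j)$. If $z_j\in I_j$, then $y_j$ is fractional and $\rho_j\ge u_j\ge r_j-P$, so the term is at least $-P$. Summing gives (11).

Next, write (9) for $z$ with $Y=\tilde z$ and for $\tilde z$ with $Y=z$. Adding the two inequalities and using (4) gives (12), and hence uniqueness.

For existence, intersect $\Omega$ with a large cube to get a bounded box $\Omega'$. By Brouwer's theorem the map

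$$z\mapsto\operatorname{argmin}\{\psi(Y)+\tfrac12\|Y-z-g(z)\|^2\mid Y\in\Omega'\}$$

has a fixed point, which solves (9) on $\Omega'$. The bound (11) keeps this point away from the added faces, so it solves (9) on $\Omega$. □

It follows from (12) that $z$ is a Lipschitz function of $(u,\theta)$. It also follows that $p_j(z_j)$ is nonincreasing in $u_j$, and that $d_j(z_j)$ is nonincreasing in $\theta_j$.

## 4 Randomized Pricing Mechanism

One *round* of the mechanism takes a point $y\in\Omega$ and a tolerance $\tau$. It draws $u_j$ uniformly from $(r_j-P,r_j+P)$ and $\xi_j$ from the exponential distribution with mean 1, all independently. It then sets

$$\theta_j=\max\{\tau-\xi_j,\ |r_j|+R\} \tag{13}$$

and returns the adjusted equilibrium $z$.

We follow two quantities: the count $k=k(y)$ and

$$W=W(y,\tau)=\sum_jw_j,\qquad w_j=e^{|r_j(y)|+R-\tau}.$$

The second is a smoothed count of the markets whose imbalance is close to the tolerance.

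**Lemma 2.** $\mathbb E\,k(z)\le k/4+3W$.

*Proof.* Let $B$ be the set of indices $j$ for which $d_j(z_j)\ge1$ or $\tau-\xi_j\le|r_j|+R$. The second event has probability at most $w_j$. Together with (11), this gives

$$\mathbb E|B|\le Pk/R+W. \tag{14}$$

Let $T$ be the set of fractional coordinates of $z$ outside $B$. We show that these coordinates respond strongly to their own parameters, and then that the total expected response is small.

1) *The response matrix.* The map $(u,\xi)\mapsto z$ is Lipschitz. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each of its level sets [9]. So with probability one $z$ is differentiable at $(u,\xi)$, and $\nabla z_j=0$ for every $j$ with $z_j\in\mathbb Z$. Fix such parameters.

For $j\in T$, the point $z_j$ is interior to $\Omega_j$, is not an endpoint of $I_j$, and satisfies $|z_j-y_j|<2$. Also $\tau-\xi_j>|r_j|+R$. Hence for all nearby parameters (10) reads

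$$g_j(z)=\omega_j+z_j-y_j,\quad j\in T, \tag{15}$$

where $\omega_j$ equals $u_j$, $\tau-\xi_j$ or $\xi_j-\tau$ according as $z_j$ lies inside, above or below $I_j$.

Take $h\in\mathbb R^T$ and a small $\varepsilon>0$. For each $j\in T$ change the one parameter that occurs in $\omega_j$, so that $\omega_j$ decreases by $\varepsilon h_j$. Denote the resulting changes of $z$ and $g(z)$ by $\Delta z$ and $\Delta g$. Then $\Delta z=\varepsilon Dh+o(\varepsilon)$ for a linear map $D:\mathbb R^T\to\mathbb R^N$.

For $j\in T$, (15) gives $\Delta g_j=\Delta z_j-\varepsilon h_j$. For $j\notin T$ the function $\psi_j$ is unchanged, so (10) gives $\Delta g_j\Delta z_j\ge0$. Therefore

$$0\le-(\Delta g,\Delta z)\le\varepsilon\sum_{j\in T}h_j\Delta z_j-\sum_{j\in T}(\Delta z_j)^2. \tag{16}$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain

$$Q(h):=\sum_{j\in T}h_j(Dh)_j\ \ge\ \sum_{j\in T}(Dh)_j^2. \tag{17}$$

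In particular, the quadratic form $Q$ is positive semidefinite.

2) *A lower bound for the trace of $Q$.* Let

$$V=\{h\in\mathbb R^T\mid (Dh)_j=0\ \ \forall j\in B\}.$$

Then $\dim V\ge|T|-|B|$. For $h\in V$ the vector $Dh$ vanishes outside $T$, because the coordinates of $z$ outside $T\cup B$ are integers. Thus (6) and (16) give, in the limit,

$$\big((Dh)_j-h_j\big)^2\le Q(h),\quad j\in T.$$

Combining this with (17), we get

$$h_j^2\le4Q(h),\quad\forall h\in V,\ j\in T. \tag{18}$$

So $Q$ is positive definite on $V$. Let $e^i$ be an orthonormal eigenbasis of its restriction to $V$, with eigenvalues $\mu_i$.

Fix $j\in T$ and take $h=\sum_i\mu_i^{-1}e^i_j\,e^i$. Both $h_j$ and $Q(h)$ equal $\sum_i\mu_i^{-1}(e^i_j)^2$, so by (18) this sum is at most 4. Summing over $j\in T$ gives $\sum_i\mu_i^{-1}\le4|T|$.

We have $1\le2\mu+(8\mu)^{-1}$ for all $\mu>0$, and $\sum_i\mu_i\le\operatorname{tr}Q$. Hence

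$$|T|-|B|\le\dim V\le2\operatorname{tr}Q+|T|/2.$$

Therefore

$$k(z)\le|T|+|B|\le3|B|+4\operatorname{tr}Q. \tag{19}$$

3) *An upper bound for the trace of $Q$.* For $j\in T$, the diagonal entry $D_{jj}$ equals $-\partial p_j(z_j)/\partial u_j$ if $z_j\in I_j$, and $\partial d_j(z_j)/\partial\xi_j$ otherwise. By (12) and (13), both derivatives are nonnegative almost everywhere, for every $j$. So

$$\operatorname{tr}Q\le\sum_{j=1}^N\Big(-\frac{\partial p_j(z_j)}{\partial u_j}+\frac{\partial d_j(z_j)}{\partial\xi_j}\Big).$$

Integrating in $u_j$ shows that the expectation of the first term is at most the length of $I_j$ divided by $2P$. For the second term, let $\phi(\xi_j)=d_j(z_j)$ with the other parameters fixed. This function is Lipschitz and nonnegative, so

$$\int_0^\infty\phi'(\xi)e^{-\xi}d\xi=\int_0^\infty\phi(\xi)e^{-\xi}d\xi-\phi(0)\le\int_0^\infty\phi(\xi)e^{-\xi}d\xi.$$

Using (11), we obtain

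$$\mathbb E\operatorname{tr}Q\le\frac k{2P}+\mathbb E\sum_jd_j(z_j)\le\frac k{2P}+\frac{Pk}R.$$

Together with (14) and (19), this gives

$$\mathbb E\,k(z)\le\Big(\frac2P+\frac{7P}R\Big)k+3W=\frac k4+3W.\qquad\square$$

The next lemma controls the imbalances. It uses the fact that a market near the tolerance is likely to move, while by Lemma 2 few markets move.

**Lemma 3.** $\mathbb E\sum_je^{|r_j(z)|-\tau}\le18k+36W$.

*Proof.* Let $M$ be the set of indices $j$ such that $y_j$ is fractional or $z_j\ne y_j$. If $y_j$ is an integer and $z_j\neq y_j$, then $z_j$ is fractional or $d_j(z_j)\ge1$. By Lemma 2 and (11),

$$\mathbb E|M|\le k+(k/4+3W)+Pk/R\le2k+3W. \tag{20}$$

By Lemma 1 and (13), we always have

$$e^{|r_j(z)|-\tau}\le e^{\theta_j+2-\tau}\le8(1+w_j). \tag{21}$$

We use (21) on the event $j\in M$. On the complementary event we claim that

$$\mathbb E\big[e^{|r_j(z)|-\tau};\ j\notin M\big]\le w_j+\mathbb P(j\in M). \tag{22}$$

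We prove this conditionally on all parameters except $\xi_j$. We may assume that $y_j$ is an integer and that some value of $\xi_j$ gives a solution $\bar z$ with $\bar z_j=y_j$. By (12), all such values give the same $\bar z$. Put $\sigma=|r_j(\bar z)|$.

The point $\bar z$ satisfies the conditions (10) for the other coordinates, whatever $\xi_j$ is. Since $\partial\psi_j(y_j)=[-\theta_j,\theta_j]$, it satisfies the $j$-th condition exactly when $\theta_j\ge\sigma$. Hence $j\notin M$ if and only if $\theta_j\ge\sigma$, and in that case $|r_j(z)|=\sigma$.

If $\sigma\le|r_j|+R$, then $e^{\sigma-\tau}\le w_j$. Otherwise (13) gives $\sigma\le\tau$, and $j\in M$ exactly when $\xi_j>\tau-\sigma$. This event has probability $e^{\sigma-\tau}$. In both cases (22) follows.

From (21) and (22) we get $\mathbb Ee^{|r_j(z)|-\tau}\le9w_j+9\,\mathbb P(j\in M)$. It remains to sum over $j$ and use (20). □

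## 5 Existence of an Approximate Integer Equilibrium

To allow for inexact computation, we call $\hat z\in\Omega$ an *admissible substitute* for $z$ if

$$k(\hat z)\le k(z),\qquad |r_j(\hat z)|\le|r_j(z)|+1,\quad1\le j\le N. \tag{23}$$

The full mechanism makes $S=\lceil\log_2N\rceil+3$ rounds. For $s=0,\dots,S-1$ it applies a round to $y^s$ with tolerance $\tau_s=904(s+1)$. The next point $y^{s+1}$ is the result of this round or an admissible substitute for it.

**Lemma 4.** *Assume (4) with $\gamma>0$, (6) with $L=1$, and $\|r(y^0)\|_\infty\le1$. Then, with probability at least $3/4$, the point $y^S$ is integer and $\|r(y^S)\|_\infty\le904(S+1)$.*

*Proof.* Put $k_s=k(y^s)$, $W_s=W(y^s,\tau_s)$ and $\Phi_s=k_s+12W_s$. Then $W_0\le e^{-7}N$, so $\Phi_0\le2N$.

Since $\tau_{s+1}-\tau_s=R+8$, Lemmas 2 and 3 and (23) give, conditionally on the first $s$ rounds,

$$\mathbb E\,k_{s+1}\le k_s/4+3W_s,\qquad \mathbb E\,W_{s+1}\le e^{-7}(18k_s+36W_s).$$

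As $e^{-7}<10^{-3}$, we obtain

$$\mathbb E\,\Phi_{s+1}\le0.47k_s+3.5W_s\le\Phi_s/2.$$

Thus $\mathbb E\,\Phi_S\le1/4$, and $\Phi_S<1$ with probability at least $3/4$. In that case $k_S=0$ and $W_S<1$. The last inequality gives $|r_j(y^S)|\le\tau_S$ for all $j$. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $g$ be continuous and monotone on $\Omega$, let it satisfy (5) or only (6), and let an equilibrium exist. Then there is $z\in\Omega\cap\mathbb Z^N$ with*

$$\|r(z)\|_\infty\le CL\ln N. \tag{24}$$

*Proof.* Let $y^*$ be an equilibrium. For $0<\eta\le L$ put $g^\eta(y)=g(y)-\eta(y-y^*)$. For differences between any two points, (6) gives

$$|\Delta g^\eta_j|^2\le2|\Delta g_j|^2+2\eta^2\|\Delta y\|^2\le4L^2\|\Delta y\|^2-2L(\Delta g^\eta,\Delta y).$$

So $g^\eta/(2L)$ satisfies (6) with constant 1 and (4) with $\gamma=\eta/(2L)$. Its equilibrium is $y^*$.

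Apply Lemma 4 to this operator, with $y^0=y^*$ and exact rounds. We obtain an integer point $z$ whose imbalances for $g^\eta$ are at most $1808(S+1)L$ in absolute value.

By (11), each round moves the point by at most $\sqrt{32NL/\eta}$. Hence

$$\|g(z)-g^\eta(z)\|=\eta\|z-y^*\|\le S\sqrt{32NL\eta}.$$

For small $\eta$ this is at most $L$. Then $\|r(z)\|_\infty\le(1808(S+1)+1)L$, which proves (24). □

We now return to the economy. Assume that $c$ and $-b$ are monotone in the sense of (4), and that every component of $c$ and $b$ is $\hat L$-Lipschitz. Assume also that the rows and columns of $A$ have Euclidean norm at most 1. This follows from the normalization used in the Appendix of [17].

**Corollary 1.** *Under these assumptions, let an NE exist and put $\delta=C(\hat L+1)\ln(n+m)$.*

*1) There are integer outputs $x\ge0$ and integer prices $\lambda\ge0$ with $\|r(x;\lambda)\|_\infty\le\delta$.*

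*2) If $c$ and $-b$ are strongly monotone, one can also require $Ax\le b(\lambda)$, with $2\delta$ in place of $\delta$.*

*3) If $n\ge2$ and $-b$ is strongly monotone with modulus $\beta$, there are integer outputs and real prices at which every resource market has zero imbalance, and every goods market has imbalance at most $2C(\hat L+\beta^{-1})\ln n$ in absolute value.*

*Proof.* 1) The terms with $A$ cancel in (4), so the operator (1) is monotone. It satisfies (5) with $L=\hat L+1$.

2) Replace $b$ by $b-\delta\mathbf 1$. By strong monotonicity the new economy has an NE. Apply part 1 to it.

3) For given $x$, let $\lambda(x)\ge0$ be the unique solution of $(Ax-b(\lambda),\Lambda-\lambda)\le0$, $\forall\Lambda\ge0$. Adding these inequalities for two outputs gives $\beta\|\Delta\lambda\|^2\le(A\Delta x,\Delta\lambda)$. Hence $\hat g(x)=c(x)-A^T\lambda(x)$ is continuous, and $-(\Delta\hat g,\Delta x)\ge\beta\|\Delta\lambda\|^2$. Therefore

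$$|\Delta\hat g_j|^2\le2\hat L^2\|\Delta x\|^2+2\|\Delta\lambda\|^2\le2\hat L^2\|\Delta x\|^2-2\beta^{-1}(\Delta\hat g,\Delta x).$$

So $\hat g$ is monotone and satisfies (6) with $L=2(\hat L+\beta^{-1})$. The NE output $x^*$ is an equilibrium for $\hat g$, and Theorem 1 applies. □

Theorem 1 also has consequences in which no monotonicity is assumed.

**Corollary 2.** *1) If $f:\mathbb R^N\to\mathbb R^N$ is nonexpansive in the Euclidean norm and has a fixed point, then $\|f(z)-z\|_\infty\le2C\ln N$ for some $z\in\mathbb Z^N$.*

*2) Consider a game with $N\ge2$ players and $q\ge2$ actions each. Let $U_j(a,s)$ be the payoff of player $j$ for action $a$ when the others follow the profile $s$. Suppose that*

$$\sum_j\sum_a|U_j(a,s)-U_j(a,s')|^2\le L^2\,|\{i: s_i\ne s_i'\}|,\quad\forall s,s'.$$

*Then there is a pure profile at which no player can gain more than $O(L\ln^{3/2}q\,\ln(Nq))$ by deviating.*

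*Proof.* 1) Apply Theorem 1 to $g(y)=f(y)-y$ with $L=2$.

2) Let $\ell=\lceil\log_2q\rceil$. Give each player a complete binary tree of depth $\ell$, in which every action labels one or two leaves. A choice of one bit at each internal node determines a path from the root, and hence an action. So a vector $z\in\{0,1\}^{N'}$, $N'=N(2^\ell-1)$, determines a profile.

For an internal node $\nu$ of player $j$, let $h_\nu(z)$ be the largest payoff $U_j(a,s)$ in branch 1 minus the largest one in branch 0. Each leaf lies below $\ell$ nodes, so $h$ is Lipschitz in the Euclidean norm with constant $L'=2\sqrt\ell L$. By Kirszbraun's theorem [10, 2.10.43], it extends to $[0,1]^{N'}$ with the same constant.

The operator $g(y)=h(y)-L'(y-\frac12\mathbf 1)$ is monotone and satisfies (5) with constant $2L'$. It has an equilibrium because the cube is compact. Put $\delta=2CL'\ln N'$. Theorem 1 gives a vertex $z$ with $h_\nu(z)\le\delta$ if $z_\nu=0$, and $h_\nu(z)\ge-\delta$ if $z_\nu=1$. At each node of a player's path, the best payoff still available thus falls by at most $\delta$. No player can gain more than $\ell\delta$. □

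## 6 Complexity of the Mechanism

Let $L_g\ge L$ be a Lipschitz constant of the whole operator $g$. Under (5) one can always take $L_g=\sqrt NL$. As in [17], the condition number is $\varkappa=\gamma L_g^{-1}$. We count an arithmetic operation, a comparison, an integer part and a random draw as one operation each.

**Theorem 2.** *Let $g$ satisfy (4) with $\gamma>0$ and (5). Suppose that $\gamma$, $L$, $L_g$ and a point of $\Omega$ within a known distance $D_0$ of $y^*$ are given. With probability at least $3/4$, the mechanism finds an integer point of $\Omega$ satisfying (24). It uses*

$$O\Big(\varkappa^{-1}\big(\ln(2+D_0)+\ln N\,\ln(N\varkappa^{-1})\big)\Big) \tag{25}$$

*evaluations of $g$, and $O(N)$ other operations per evaluation.*

*Proof.* Divide $g$ by $L$, so that $L=1$. We solve (9) by the EPG method [14], [17], with the projection replaced by

$$\Pi(v)=\operatorname{argmin}\{t\psi(Y)+\tfrac12\|Y-v\|^2\mid Y\in\Omega\},\qquad t=(2L_g)^{-1}.$$

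Each $\psi_j$ is piecewise quadratic with at most five pieces, so $\Pi$ takes $O(N)$ operations. One step is

$$\hat v=\Pi(v+tg(v)),\qquad v^+=\Pi(v+tg(\hat v)). \tag{26}$$

In the Appendix we check the standard estimate

$$\|v^+-z\|^2\le(1-\tfrac38\varkappa)\|v-z\|^2. \tag{27}$$

By (11), $\|y-z\|^2\le16N\varkappa^{-1}$. Starting from $y$, we therefore reach a point $\tilde z\in\Omega$ with $\|\tilde z-z\|\le\varepsilon:=(4\sqrt N)^{-1}$ in $O(\varkappa^{-1}\ln(N\varkappa^{-1}))$ steps.

Replace every coordinate of $\tilde z$ that is within $\varepsilon$ of an integer by that integer. The resulting point $\hat z\in\Omega$ satisfies $\|\hat z-z\|\le1$, and $\hat z_j=z_j$ whenever $z_j$ is an integer. In particular $\mathcal N_j(z_j)\subset\mathcal N_j(\hat z_j)$ for all $j$. Together with (5), this gives (23).

The same procedure with $\psi=0$ approximates $y^*$. It yields $y^0$ with $\|r(y^0)\|_\infty\le1$ in $O(\varkappa^{-1}\ln(N(2+D_0)))$ steps. Lemma 4 completes the proof. □

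**Remark 1.** In the cost model of [17], one evaluation of $g$ takes $O(n^2)$ operations. The total work is then $O(n^2\varkappa^{-1})$ up to logarithmic factors, as for divisible goods. Success can be checked by one more evaluation, and the mechanism can be repeated if it fails.

## 7 Locally Monotone Operators

Let $\Omega=\mathbb R^N_+$. We keep (5), but replace (4) by the assumptions of [17] at an equilibrium $y^*$. For all $y\in\Omega$ and some $\gamma>0$, let

$$(g(y)-g(y^*),y-y^*)\le-\gamma\|y-y^*\|^2,\qquad\|g(y)-g(y^*)\|\le L\|y-y^*\|. \tag{28}$$

In this section $\varkappa=\gamma L^{-1}$.

**Theorem 3.** *1) Under (5) and (28), there is $z\in\mathbb Z^N_+$ with*

$$\|r(z)\|_\infty\le3L(\varkappa^{-2}N\ln N)^{1/6}.$$

*2) For every sufficiently large $N$ there is an economy whose operator (1) satisfies (5) and (28) with $L=4$ and $\gamma=1/2$, and for which*

$$\|r(x;\lambda)\|_\infty\ge N^{1/6}/12$$

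*for every integer $x\ge0$ and every real $\lambda\ge0$.*

The random rounding in part 1 and the sign matrix in part 2 are adapted from [1].

*Proof.* 1) Take $L=1$, so that $\gamma=\varkappa$, and put $t=(\gamma^{-2}N\ln N)^{1/6}$. Let $a$ be an integer point nearest to $y^*$, and let $g^*=g(y^*)$. If $g_j^*\ne0$, then $g_j^*<0$ and $y_j^*=a_j=0$. Hence $(g^*,y-a)\le0$ on $\Omega$.

For $y\in\Omega$, let $Z$ be obtained by rounding the coordinates independently to adjacent integers, with $\mathbb EZ=y$. The operator $\bar g(y)=\mathbb Eg(Z)$ is continuous. Put $\varrho(y)^2=\mathbb E\|Z-y^*\|^2\ge\|y-y^*\|^2$. Since $\mathbb E\|y-Z+y^*-a\|^2\le N$, condition (28) gives

$$\begin{aligned}(\bar g(y),y-a)&\le\mathbb E(g(Z)-g^*,Z-y^*)+\mathbb E(g(Z)-g^*,y-Z+y^*-a)\\&\le-\gamma\varrho(y)^2+\sqrt N\varrho(y).\end{aligned} \tag{29}$$

As in Lemma 1, on a large bounded box there is a point $\bar y$ such that

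$$(\bar g(\bar y),Y-\bar y)\le t\|Y-a\|_1-t\|\bar y-a\|_1$$

for all $Y$ in that box. Taking $Y=a$ and using (29), we get $\varrho(\bar y)\le\sqrt N/\gamma$. So the added faces are inactive. It follows that $\bar g_j(\bar y)\le t$ for all $j$, and $\bar g_j(\bar y)\ge-t$ whenever $\bar y_j>0$.

If $\bar y_j$ is fractional, then $\bar g_j(\bar y)=t\operatorname{sign}(\bar y_j-a_j)$. When $g_j^*\neq0$ this sign is positive and $g_j^*<0$. So $|\bar g_j(\bar y)-g_j^*|\ge t$ for every fractional coordinate. Since $\|\bar g(\bar y)-g^*\|\le\varrho(\bar y)$, we obtain

$$k:=k(\bar y)\le N(\gamma t)^{-2}.$$

If $k=0$, we are done. Otherwise let $Z$ be the random rounding of $\bar y$. It ranges over the vertices of a $k$-dimensional unit cube.

Two vertices at Hamming distance $d$ have values of $g_j$ that differ by at most $\sqrt d\le t+d/(4t)$. Hence the function

$$f_j(v)=\min_{v'}\{g_j(v')+\|v-v'\|_1/(4t)\},$$

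where $v$ and $v'$ range over the vertices, satisfies $g_j-t\le f_j\le g_j$. It changes by at most $1/(4t)$ when one coordinate changes. McDiarmid's bounded differences inequality [15] gives

$$\mathbb P\big(|f_j(Z)-\mathbb Ef_j(Z)|>t\big)\le2e^{-32t^4/k}\le2N^{-32}.$$

So some vertex $z$ satisfies $|g_j(z)-\bar g_j(\bar y)|\le2t$ for all $j$. Since $z_j>0$ implies $\bar y_j>0$, we have $\|r(z)\|_\infty\le3t$.

2) Take $n=N-1$ goods and one resource. Let $q=\lfloor n^{2/3}\rfloor$, $\delta=\sqrt q/32$ and $t=\sqrt\delta/2$. For large $N$ we have $2q\le n$ and $t\ge N^{1/6}/12$. In the Appendix we show that for large $q$ there is a matrix $G\in\{\pm1\}^{q\times q}$ with

$$\|Gw\|_1\ge q^{3/2}/8,\quad\forall w\in\{\pm1\}^q. \tag{30}$$

For $s=(v;w)\in\{\pm1\}^{2q}$ put $F(s)=(Gw;-G^Tv)$. The $2q$ numbers $s_jF_j(s)$ add up to zero. By (30), the positive ones add up to at least $q^{3/2}/16$. So for every $s$,

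$$s_jF_j(s)\ge\delta\quad\text{for some } j. \tag{31}$$

On the vertices of the cube $[-\frac12,\frac12]^{2q}$ define

$$h_j(s/2)=t\max\{-1,\min\{F_j(s)/\delta,1\}\}.$$

Between vertices at Hamming distance $d$, this function changes by at most $2t\min\{1,d/\delta\}\le\sqrt d$. So it is 1-Lipschitz. Extend it to a 1-Lipschitz function on the cube with values in $[-t,t]$. Then extend it to $\zeta\in\mathbb R^n$ by projecting the first $2q$ coordinates on the cube. Put $h_j=0$ for $j>2q$.

With $\zeta=x-\frac12\mathbf 1$ and $\chi(\zeta)=\min\{1,2\|\zeta\|/\sqrt n\}$, define

$$c(x)=-\zeta-\chi(\zeta)h(\zeta),\qquad A=n^{-1}\mathbf 1^T,\qquad b(\lambda)=\lambda+3t+1.$$

The point $y^*=(\frac12\mathbf 1;0)$ is an NE. We have

$$\|\chi(\zeta)h(\zeta)\|^2\le\frac{8qt^2}{n}\|\zeta\|^2\le\frac{\|\zeta\|^2}{16},$$

and each $c_j$ is Lipschitz with constant $2+2t/\sqrt n\le3$. Hence (5) and (28) hold with $L=4$ and $\gamma=1/2$.

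Suppose that $x$ is integer and $\|r(x;\lambda)\|_\infty\le t$. If $x_j>0$, then $-t\le g_j\le t-\zeta_j$, so $x_j\le2t+\frac12$. Thus $Ax-b(\lambda)<-t$, which forces $\lambda=0$.

All $|\zeta_j|\ge\frac12$. So $\chi(\zeta)=1$, and the projection on the cube is a vertex $s/2$ with $s_j=\operatorname{sign}\zeta_j$. For the index $j$ given by (31),

$$g_j=-s_j(|\zeta_j|+t).$$

If $s_j=-1$, then $g_j>t$. If $s_j=1$, then $x_j>0$ and $g_j<-t$. In both cases $|r_j|>t$, a contradiction. □

## 8 Appendix

*Proof of (27).* The optimality conditions in (26), and inequality (9) with $Y=\hat v$, give

$$\begin{aligned}(v+tg(v)-\hat v,\ v^+-\hat v)&\le t(\psi(v^+)-\psi(\hat v)),\\(v+tg(\hat v)-v^+,\ z-v^+)&\le t(\psi(z)-\psi(v^+)),\\t(g(z),\ \hat v-z)&\le t(\psi(\hat v)-\psi(z)).\end{aligned}$$

Add them, multiply by 2, and use (4) and $2tL_g=1$. This yields

$$\begin{aligned}\|v^+-z\|^2\le{}&\|v-z\|^2-\|v-\hat v\|^2-\|\hat v-v^+\|^2\\&+\|v-\hat v\|\,\|\hat v-v^+\|-\varkappa\|\hat v-z\|^2\\\le{}&\|v-z\|^2-\tfrac34\|v-\hat v\|^2-\varkappa\|\hat v-z\|^2.\end{aligned}$$

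Now (27) follows from $\varkappa\le1$ and $\|v-z\|^2\le2\|v-\hat v\|^2+2\|\hat v-z\|^2$. □

*Proof of (30).* Choose the entries of $G$ as independent uniform signs. For fixed $w$, the coordinates of $Gw/\sqrt q$ are independent copies of a variable $X_q$ that converges in distribution to a standard normal variable $X$. Since

$$\mathbb Ee^{-8|X|}\le\frac1{4\sqrt{2\pi}}<0.1,$$

we have $\mathbb Ee^{-8|X_q|}\le1/8$ for large $q$. By Markov's inequality, (30) fails for this $w$ with probability at most $(e/8)^q$. The sum over all $2^q$ vectors $w$ is at most $(e/4)^q<1$. □

## 9 Concluding Remarks

When the laws of supply and demand are globally monotone and have Lipschitz components, the imbalance caused by indivisibility need grow at most logarithmically with the number of markets. Under strong monotonicity, such an integer plan is reached by the same price adjustment that finds the NE, supplemented with random taxes and adjustment fees. The fees vanish in the final assessment: the bound (24) is for the original economy.

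Theorem 3 shows that local and global monotonicity, which serve equally well in the convergence analysis of [17], differ sharply once goods are indivisible.

We do not know whether the factor $\ln N$ in Theorem 1 is necessary. Our only lower bound for monotone operators is the $L/2$ of Example 1. To see what a constant bound would entail, take $\Omega=[0,1]^n\times\mathbb R^m$ and $g=(-A^T\lambda;\,A(x-\frac12\mathbf 1))$. A bound $O(L)$ would give constant discrepancy for every matrix whose rows and columns have Euclidean norm at most 1. It would therefore be a nonlinear extension of that case of the Komlós problem.

The constant $C$ produced by our proof is large, and we have not tried to optimize it.
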